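# Minimax tests of equality of high-dimensional covariance matrices up to $k$ spikes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the hypothesis that two covariance matrices differ by a matrix of rank at most $k$, so that they coincide once $k$ class-specific spikes are removed. We assume a variance bound for quadratic forms, and that the sum of the two matrices has rank at least $n$, where $n$ is of the order of the smaller sample size. We need no eigenvalue gap and no upper bound on the spikes or the dimension. For comparable sample sizes and $k$ at most a small multiple of $n$, we determine the minimax separation up to constants. In a ridge-standardized squared Frobenius distance, with effective dimension a small multiple of $n$, the separation is $k/\log^2k$ (a constant for bounded $k$). The lower bound holds around every covariance matrix of rank at least $n$. If the difference is known to be positive semidefinite, the separation is $k/\log^4k$. The tests tolerate a small multiple of $n$ arbitrarily strong spikes and do not estimate them. They rest on a dimension-free error bound for an estimator of a ridge log-determinant.

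*Keywords:* HDLSS, Log-determinant, Minimax separation, Rank test, SSE model, Two-sample test

*2020 MSC:* primary 62H15, secondary 62H25, 62C20

## 1. Introduction

This paper asks whether two high-dimensional covariance matrices differ by more than a given number of spikes. For $i=1,2$, let $x_{i1},\dots,x_{in_i}$ be i.i.d. vectors in $\mathbb R^d$ with unknown mean $\mu_i$ and covariance matrix $\Sigma_i$, the two samples being independent. Put
$$n=\lfloor \min\{n_1,n_2\}/4\rfloor\ge 2,\qquad N=n_1+n_2,\qquad \Sigma=\Sigma_1+\Sigma_2,$$
and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. We use two assumptions.

**(A-i)** For a constant $M\ge2$, all symmetric matrices $B$ and $i=1,2$,
$$\mathrm{Var}\{(x_{i1}-\mu_i)^TB(x_{i1}-\mu_i)\}\le M\,\mathrm{tr}\{(B\Sigma_i)^2\}.$$

**(A-ii)** $\mathrm{rank}(\Sigma)\ge n$.

Gaussian data satisfy (A-i) with $M=2$. Expanding the variance shows that the fourth-moment conditions of Ishii et al. (2019) also imply (A-i). Assumption (A-ii) places us in the high-dimension, low-sample-size (HDLSS) setting.

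For an integer $k\ge0$, the hypothesis of interest is
$$H_k:\ \mathrm{rank}(\Sigma_1-\Sigma_2)\le k. \tag{1.1}$$
By simultaneous diagonalization, $H_k$ holds if and only if $\Sigma_i=\Psi+\Gamma_i$ for positive semidefinite $\Psi,\Gamma_1,\Gamma_2$ with $\mathrm{rank}(\Gamma_1)+\mathrm{rank}(\Gamma_2)\le k$. The common part $\Psi$ is unknown and may have spikes of its own.

Most HDLSS work concerns $H_0$. Li and Chen (2012) based a test on $\|\Sigma_1-\Sigma_2\|_F^2$, and Zhang et al. (2022) calibrated a statistic of this type without requiring a normal limit. Cai and Ma (2013) found the optimal Frobenius separation in the one-sample problem. Ishii et al. (2019) worked under the strongly spiked eigenvalue (SSE) model of Aoshima and Yata (2018), in which the largest squared eigenvalue of $\Sigma_i$ is comparable to $\mathrm{tr}(\Sigma_i^2)$. They split each matrix into its first eigenspace and a remainder, and observed that the spike can hide a difference between the remainders. Fan et al. (2024) and Xu et al. (2026) gave tests for the leading eigenvalues and eigenvectors. The complementary question is whether anything other than the spikes differs, and (1.1) formulates it without an eigenvalue gap.

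When $d<n_2$, (1.1) is a classical problem, particularly under the ordering $\Sigma_1\succeq\Sigma_2$. See Anderson et al. (1986), Zhao et al. (1986), Nadakuditi and Silverstein (2010) and Wang and Jiang (2024). Those procedures invert a sample covariance matrix. To our knowledge, the optimal separation for (1.1) with growing $k$ has not been determined before.

We call the problem *general* ($q=1$) if nothing is known about $\Sigma_1-\Sigma_2$, and *ordered* ($q=2$) if $\Sigma_1\succeq\Sigma_2$ under both hypotheses. Let
$$\psi_q(k)=\frac{k+1}{\{\log(k+2)\}^{2q}}. \tag{1.2}$$
Under (A-i) and (A-ii), for comparable sample sizes and $k$ at most a small multiple of $n$, we prove that $\psi_q(k)$ is the minimax separation in the standardized distance of Section 2. A consequence for the ordinary Frobenius norm is as follows. Let $d\ge2n$, and leave the first $r$ eigenvalues of $\Sigma$ unrestricted, with $r$ at most a small multiple of $n$. Suppose that the others are at most $(\delta/n)^{1/2}$ and have sum of squares at most $\delta$. Then the minimax squared separation on the remaining eigenspace is of order $(\delta/n)\psi_q(k)$.

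The closest result that we know is for vectors. Carpentier and Verzelen (2019) found the separation for testing that a Gaussian mean has at most $k$ nonzero entries, using a Fejér-type kernel and moment matching. We use both ideas. Moment matching goes back to Lepski et al. (1999) and Cai and Low (2011). Wang (2026) used it for a lower bound, also involving a squared logarithm, on testing the rank of a quantum state. Polynomials were used to estimate support sizes by Wu and Yang (2019), and moments to estimate covariance spectra by Kong and Valiant (2017). The difficulty in (1.1) is that spectral information on $\Sigma_1-\Sigma_2$ must be recovered in the presence of an unknown $\Psi$ and unbounded spikes, from fourth moments only.

Section 2 reviews two earlier statistics and defines the distance. Section 3 gives the estimator on which the tests rest, and Section 4 gives the tests. Section 5 shows that they are optimal. Appendix A describes the choice of the ridge, and Appendix B contains all proofs.

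## 2. Earlier test statistics and the remaining difference

### 2.1. The earlier procedures

Under $H_0$, the statistic of Li and Chen (2012) has standard deviation of order $\mathrm{tr}(\Sigma^2)/n\ge\lambda_1^2/n$. Its noise therefore grows with the largest spike.

Let $\Sigma_{i\star}$ be $\Sigma_i$ with its first eigencomponent deleted. Ishii et al. (2019) multiply a statistic for the first eigenpairs by factors that compare $\mathrm{tr}(\Sigma_{i\star})$ and $\mathrm{tr}(\Sigma_{i\star}^2)$ between the classes. These traces are unchanged by a rotation of $\Sigma_{i\star}$. Moreover, a rejection by either test may be caused by the first eigenpairs alone. By contrast, $\Sigma_{1\star}=\Sigma_{2\star}$ implies $H_2$ whatever those eigenpairs are.

### 2.2. Distance from $H_k$

For a positive semidefinite matrix $\Omega$, define the effective dimension
$$\nu(\Omega)=\mathrm{tr}\{\Omega^2(I+\Omega)^{-2}\}.$$
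It is monotone in the semidefinite order, and $\nu(c\Omega)\le c^2\nu(\Omega)$ for $c\ge1$. An eigenvalue contributes at most one to it, however large that eigenvalue is.

For $t>0$, let $a_1(t),\dots,a_d(t)\in(-1,1)$ be the eigenvalues of
$$A(t)=(\Sigma+t^{-1}I)^{-1/2}(\Sigma_1-\Sigma_2)(\Sigma+t^{-1}I)^{-1/2},$$
in decreasing order of absolute value. We measure departure from $H_k$ by
$$\Delta_k(t)=\sum_{j>k}a_j(t)^2=\min_{\mathrm{rank}(B)\le k}\|A(t)-B\|_F^2. \tag{2.1}$$
It vanishes exactly when $H_k$ holds.

To relate (2.1) to the remaining eigenspace, fix an eigenbasis of $\Sigma$ and let $\Pi_r$ project onto the eigenvectors $r+1,\dots,d$. Put
$$\delta_r=\sum_{s>r}\lambda_s^2,\qquad \Delta^\star_{k,r}=\min_{\mathrm{rank}(B)\le k}\|\Pi_r(\Sigma_1-\Sigma_2)\Pi_r-B\|_F^2 .$$

**Lemma 2.1.** *The function $\Delta_k(t)$ is nondecreasing in $t$. For $0\le r<d$,*
$$\nu(t\Sigma)\le r+t^2\delta_r\qquad\text{and}\qquad \Delta^\star_{k,r}\le(\lambda_{r+1}+t^{-1})^2\Delta_k(t).$$

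## 3. A statistic for the ridge log-determinant

We eliminate the means by setting $y_{ij}=(x_{i,2j-1}-x_{i,2j})/\sqrt2$ for $j\le2n$. Let $Y_i=[y_{i1},\dots,y_{in}]$. The other $y_{ij}$ are reserved for Appendix A.

For $t_1,t_2\ge0$, let
$$F(t_1,t_2)=\log\det(I+t_1\Sigma_1+t_2\Sigma_2).$$
This function determines the spectrum of $A(t)$, because for $|u|\le1$
$$F(t+tu,\,t-tu)=F(t,t)+\sum_{j=1}^d\log\{1+ua_j(t)\}. \tag{3.1}$$
Form the $2n\times2n$ dual matrix
$$G=n^{-1}[t_1^{1/2}Y_1,\ t_2^{1/2}Y_2]^T[t_1^{1/2}Y_1,\ t_2^{1/2}Y_2]$$
and define
$$\widehat F(t_1,t_2)=\sup_{\xi_1,\xi_2}\Big[\log\det\{G+\mathrm{diag}(\xi_1I_n,\xi_2I_n)\}-n(\xi_1+\xi_2-2)\Big]. \tag{3.2}$$
The supremum is over all real $\xi_1,\xi_2$ for which the matrix in braces is positive definite. The objective is concave and is at most $\mathrm{tr}(G)$.

**Theorem 3.1.** *Assume (A-i). There are an absolute constant $n_0$ and a constant $C$ depending only on $M$ such that, for $n\ge n_0$, $t_1,t_2\ge0$ and $\eta\in(0,1]$,*
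$$P\big(|\widehat F(t_1,t_2)-F(t_1,t_2)|>\eta\big)\le \frac{C\,\nu(t_1\Sigma_1+t_2\Sigma_2)}{n\eta^2}.$$

The error in Theorem 3.1 is not normalized by $d$ or $n$. It tends to zero whenever the effective dimension is $o(n)$, although $F$ itself may be far larger than $n$.

**Remark 3.1.** It is essential to allow negative $\xi_i$ in (3.2). Subtracting a scalar from a dual matrix is the idea of the noise-reduction method of Yata and Aoshima (2012). The estimator is a G-estimator in the sense of Girko (1995). For one class, it has the form of the limit of a rank-one spherical integral in Guionnet and Maïda (2005). Couillet et al. (2019) estimated log-determinant divergences when $d$ is proportional to $n$.

Our proof exchanges population terms for sample terms one observation at a time. Cheng and Montanari (2024) used such a martingale for ridge regression, and Srivastava and Vershynin (2013) used a related rank-one updating argument. We control the process by a single quadratic potential, which needs neither a positive ridge nor moments beyond the fourth.

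## 4. New test procedure for $H_k$

Choose a number $m\in[1,n/2]$. In Appendix A we construct, from the reserved observations, a value $\hat t$ for which $\nu(\hat t\Sigma)$ is of order $m$ with high probability. With $t=\hat t$ and $s\in(0,1)$, let
$$\begin{aligned}
\widehat J_1(s)&=2\widehat F(t,t)-\widehat F(t+t\sqrt s,\,t-t\sqrt s)-\widehat F(t-t\sqrt s,\,t+t\sqrt s),\\
\widehat J_2(s)&=\widehat F(t,t)-\widehat F(t-ts,\,t+ts).
\end{aligned}$$
We use $\widehat J_1$ in the general problem and $\widehat J_2$ in the ordered problem. By (3.1), $\widehat J_q(s)$ estimates
$$J_q(s)=-\sum_{j=1}^d\log(1-sb_j),\qquad b_j=|a_j(\hat t)|^{2/q}. \tag{4.1}$$
Under $H_k$, at most $k$ of the $b_j$ are nonzero.

Let $R=4\lceil\log d\rceil$ and $\mathcal S=\{l/(8R):l=1,\dots,R\}$. Define $T_q$ as the smallest total mass of a nonnegative measure $\zeta$ on $[0,1]$ such that
$$\Big|\widehat J_q(s)+\int\log(1-sb)\,\zeta(db)\Big|\le1\quad\text{for at least $3R/4$ points }s\in\mathcal S. \tag{4.2}$$
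If such a measure exists, the minimum is attained by weak compactness. Otherwise put $T_q=\infty$. If $\hat t=\infty$, put $T_q=0$. For each choice of the points, (4.2) gives a linear program in $\zeta$. The test is
$$\text{reject }H_k\iff T_q>k. \tag{4.3}$$

**Theorem 4.1.** *Assume (A-i) and (A-ii), and assume $\Sigma_1\succeq\Sigma_2$ if $q=2$. There are an absolute constant $C_0$ and a constant $C$ depending only on $M$ such that, with probability at least $1-Cm/n$, both of the following hold.*

(a) *$T_q\le\mathrm{rank}(\Sigma_1-\Sigma_2)$, so that no true $H_k$ is rejected.*

(b) *The test rejects every $H_k$ for which $\Delta_k(t)>C_0\psi_q(k)$ for some $t$ with $\nu(t\Sigma)\le m$.*

Taking $m$ to be a small multiple of $n$ gives any prescribed bound on both error probabilities. If $m=o(n)$, both tend to zero, and $M$ need not be known. The statistic does not depend on $k$. Thus $\hat k=\lceil T_q\rceil$ is a lower confidence bound for the rank, and on the same event $\Delta_{\hat k}(t)\le C_0\psi_q(\hat k)$ whenever $\nu(t\Sigma)\le m$.

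**Corollary 4.1.** *Under the assumptions of Theorem 4.1, with probability at least $1-Cm/n$, the test rejects every $H_k$ for which*
$$\Delta^\star_{k,r}>4C_0\big(\delta_r/m+\lambda_{r+1}^2\big)\psi_q(k)\quad\text{for some }r\le m/2 .$$

The threshold does not involve $\lambda_1,\dots,\lambda_r$, and the test does not use $r$. For instance, when the two classes share their first eigenpair, $\Delta^\star_{0,1}=\|\Sigma_{1\star}-\Sigma_{2\star}\|_F^2$. This is the alternative singled out by Ishii et al. (2019). Corollary 4.1 covers it for a spike of any size, including when the two remainders have the same eigenvalues.

## 5. Optimality

Let $\Sigma_0$ be positive semidefinite and $t>0$. Let $\mathcal N(\Sigma_0,t,k)$ be the set of pairs $(\Sigma_0+\Gamma_1,\Sigma_0+\Gamma_2)$ with
$$\Gamma_1,\Gamma_2\succeq0,\qquad \mathrm{rank}(\Gamma_1+\Gamma_2)\le2(k+1),\qquad \Gamma_1+\Gamma_2\preceq2\Sigma_0+t^{-1}I .$$
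Throughout this section, when $q=2$ every class is restricted to pairs with $\Sigma_1\succeq\Sigma_2$.

**Theorem 5.1.** *For each $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$ with the following property. Suppose that $\nu_0=\nu(2t\Sigma_0)$ satisfies $C_\alpha(k+1)\le\nu_0\le N$. Let the data be centered Gaussian with $(\Sigma_1,\Sigma_2)\in\mathcal N(\Sigma_0,t,k)$. Then, for every test of*
$$H_k\qquad\text{against}\qquad\Delta_k(t)\ge c_\alpha\frac{\nu_0}{N}\psi_q(k),$$
*the maximal type I and type II error probabilities have sum at least $1-\alpha$. The test may depend on $\Sigma_0$ and $t$.*

Now fix $\alpha\in(0,1/2)$, $M\ge2$ and $\kappa\ge1$, and suppose that $\max\{n_1,n_2\}\le\kappa\min\{n_1,n_2\}$. For a class $\mathcal P$ of pairs and a discrepancy $\Delta$, let $\rho^*(\mathcal P,\Delta)$ be the infimum of those $\rho$ for which some test of $H_k$ against $\Delta\ge\rho$ has maximal error probabilities with sum at most $\alpha$. The maxima are over all distributions that satisfy (A-i) and have their covariance pair in $\mathcal P$. The constants $c_1,c_2$ below, and those implied by $\asymp$, depend only on $(\alpha,M,\kappa)$.

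**Corollary 5.1.** *There are $c_1,c_2>0$ such that the following hold with $m=c_1n$ whenever $k+1\le c_2n$. In both cases the test (4.3) attains the rate.*

(a) *Let $\Sigma_0$ be any covariance matrix of rank at least $n$, and let $t$ solve $\nu(2t\Sigma_0)=m/2$. Let $\mathcal P_t$ be the class of pairs that satisfy (A-ii) and $\nu(t\Sigma)\le m$. Then $\mathcal N(\Sigma_0,t,k)\subset\mathcal P_t$, and every class $\mathcal P$ between these two satisfies*
$$\rho^*(\mathcal P,\Delta_k(t))\asymp\psi_q(k).$$

(b) *Let $d\ge2n$, $0\le r\le c_2n$ and $\delta>0$. Let $\mathcal P$ be the class of pairs that satisfy (A-ii), $\delta_r\le\delta$ and $\lambda_{r+1}^2\le\delta/n$. Then*
$$\rho^*(\mathcal P,\Delta^\star_{k,r})\asymp\frac{\delta}{n}\,\psi_q(k).$$

**Remark 5.1.** Over an identity background, a spike separates from the bulk of sample eigenvalues only at a size of order $(d/n)^{1/2}$; see Baik et al. (2005). Since $H_k$ allows $k$ spikes just below that size, one might expect the separation $kd/n$. Corollary 5.1 shows that this order is too large. For example, let $\Sigma_2=I$, and let $\Sigma_1-\Sigma_2$ be $\theta$ times a projection of rank $2k$, where $d\ge2n$, $k+1\le c_2n$ and $\theta\le(d/n)^{1/2}$. Part (b), with $r=0$ and $\delta=9d$, shows that $T_2$ rejects $H_k$ with probability at least $1-\alpha$ once $k\ge1$ and $\theta\ge C(d/n)^{1/2}/\log^2(k+2)$. For large $k$, this is a vanishing fraction of the size needed for separation.

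## 6. Conclusion

In the setting of Corollary 5.1, the strength of the spikes has no effect on the minimax rate for detecting a difference in the remaining eigenspace. Their number has no effect either, up to a small multiple of $n$. The rate is governed by the number $k$ of spikes in which the classes may differ under the null hypothesis. This costs a factor $k/\log^2k$ in general, and $k/\log^4k$ when the matrices are ordered.

The results concern rates. The constants in the proofs are large, and we have not studied the tests numerically. We do not claim optimality when the effective dimension is much smaller than $n$, or when the sample sizes are of different orders.

## Appendix A. Estimation of the ridge parameter

Let $Y_0$ have the columns $y_{1,n+j}+y_{2,n+j}$, $j=1,\dots,n$. They have covariance matrix $\Sigma$ and are independent of $(Y_1,Y_2)$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of $n^{-1}Y_0^TY_0$, and write $U_p(v)=\sum_j(\hat\lambda_j+v)^{-p}$ for $v>-\hat\lambda_n$. For $t>0$, let $v(t)$ be the unique solution of $U_1(v)=nt$. Define
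$$\hat\nu(t)=n-\frac{U_1(v(t))^2}{U_2(v(t))},\qquad \hat t=2\inf\{t>0:\hat\nu(t)\ge m+2\}.$$

**Lemma A.1.** *Under (A-i) and (A-ii), with probability at least $1-Cm/n$, the value $\hat t$ is finite and $m\le\nu(\hat t\Sigma)\le64m$. Here $C$ depends only on $M$.*

## Appendix B. Proofs

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_1$ for the nuclear norm. Unless stated otherwise, $C$ depends only on $M$ and may change from line to line.

The inequality in (A-i) is preserved by linear maps. It is also preserved by sums of independent centered vectors $u,v$, because $M\ge2$ and
$$\mathrm{Var}\{(u+v)^TB(u+v)\}=\mathrm{Var}(u^TBu)+\mathrm{Var}(v^TBv)+4\,\mathrm{tr}(B\Sigma_uB\Sigma_v).$$
Hence the columns of $Y_0,Y_1,Y_2$ are independent, centered, and satisfy (A-i) with the same $M$.

*Proof of Lemma 2.1.* For $t\le t'$ we have $A(t)=KA(t')K$, where $K=(\Sigma+I/t)^{-1/2}(\Sigma+I/t')^{1/2}$ is symmetric and $\|K\|\le1$. Thus $|a_j(t)|\le|a_j(t')|$ for all $j$. Likewise, $\Pi_r(\Sigma_1-\Sigma_2)\Pi_r=K'A(t)K'$ with $K'=\Pi_r(\Sigma+I/t)^{1/2}$ and $\|K'\|^2=\lambda_{r+1}+1/t$. Finally, the $s$th term of $\nu(t\Sigma)$ is at most $\min\{1,t^2\lambda_s^2\}$. $\square$

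### B.1. The log-determinant

Let $\Omega=t_1\Sigma_1+t_2\Sigma_2$, $\nu=\nu(\Omega)$ and $\varphi(u)=\log(1+u)-u$. For $h\in\mathbb R^2$, let $f(h)$ be the objective in (3.2) minus $F(t_1,t_2)$, evaluated at
$$\xi_i=1+h_i-(t_i/n)\,\mathrm{tr}\{\Sigma_i(I+\Omega)^{-1}\},\qquad i=1,2.$$
Put $f(h)=-\infty$ if the matrix in (3.2) is not positive definite. Then $f$ is concave and $\sup f=\widehat F-F$.

**Lemma B.1.** *Assume (A-i). If $n\ge64$, $\max_i|h_i|\le2n^{-1/2}$ and $\eta\in(0,1]$, then*
$$P\big(|f(h)-n\varphi(h_1)-n\varphi(h_2)|>\eta\big)\le C\nu/(n\eta^2).$$

*Proof.* We may assume $0<\nu\le n$, the other cases being trivial. By restricting to the range of $\Omega$, we may also assume that $\Omega$ is invertible.

Let $w_1,\dots,w_{2n}$ be the columns of $(n\Omega)^{-1/2}[t_1^{1/2}Y_1,t_2^{1/2}Y_2]$, and let $W_j$ be their covariance matrices. Each $W_j$ is one of two matrices $W^{(1)},W^{(2)}$, according to its class. We have
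$$\sum_jW_j=I,\qquad \|W_j\|\le1/n,\qquad G=(w_j^T\Omega w_l)_{j,l}.$$
Write $h_{(j)}$ and $\xi_{(j)}$ for the values belonging to the class of $w_j$. With $B_0=(\Omega^{-1}+I)^{-1}$, we have $\xi_{(j)}=1+h_{(j)}-\mathrm{tr}(W_jB_0)$.

Define symmetric matrices $B_j',B_j$ and scalars $p_j$ recursively by
$$B_j'=(I-B_{j-1}W_j)^{-1}B_{j-1},\qquad p_j=\xi_{(j)}+w_j^TB_j'w_j,\qquad B_j=B_j'-r_jB_j'w_jw_j^TB_j',$$
where $r_j=1/p_j$ if $|p_j-1|\le1/2$, and $r_j=1$ otherwise. The potential is
$$\Phi_j=\|B_j\|_F^2+\sum_{i=1}^2\big[n\,\mathrm{tr}\{W^{(i)}(B_j-B_0)\}\big]^2,\qquad\text{so that }\Phi_0=\nu .$$
Let $\tau$ be the first $j\in\{1,\dots,2n\}$ with $\Phi_j>n$ or $|p_j-1|>1/2$, and let $\tau=\infty$ if there is none. We run the recursion up to $\tau'=\min\{\tau,2n\}$. For $j\le\tau'$ we have $\|B_{j-1}W_j\|\le n^{-1/2}\le1/8$. Hence $B_j'$ is well defined and $\|B_j'\|_F\le2\Phi_{j-1}^{1/2}$.

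*Step 1: the recursion rarely stops.* Let $E_j$ denote expectation given $w_1,\dots,w_{j-1}$, and work on the event $j\le\tau'$. Abbreviate $B_{j-1},B_j',W_j,w_j,\Phi_{j-1}$ to $B,B',W,w,\Phi$, and recall that $\Phi\le n$. The definition of $B'$ gives
$$B'-B=BWB'=B'WB'-BWB'WB'. \tag{B.1}$$
Write $p_j=1+h_{(j)}+e_j$ with $e_j=\varepsilon_j+\gamma_j$, where
$$\varepsilon_j=w^TB'w-\mathrm{tr}(WB'),\qquad\gamma_j=\mathrm{tr}\{W(B'-B_0)\}.$$
By (B.1) and the definition of $\Phi$, we have $|\gamma_j|\le\Phi^{1/2}/n+2\Phi/n^2\le2\Phi^{1/2}/n$. Applying (A-i) to $B'$ and $B'^2$, we obtain
$$E_j\varepsilon_j=0,\qquad E_j\varepsilon_j^2\le E_je_j^2\le C\Phi/n^2,\qquad E_j\|B'w\|^4\le C\Phi^2/n^2. \tag{B.2}$$
Since $|1-r_j|\le\min\{1,2|p_j-1|\}$, it follows that $E_j(1-r_j)^2\le C/n$.

By (B.1), the increment $D=B_j-B_{j-1}$ equals
$$D=-B'(ww^T-W)B'-BWB'WB'+(1-r_j)B'ww^TB'.$$
The first term has conditional mean zero. The second has nuclear norm at most $4\Phi^{3/2}/n^2\le4\Phi n^{-3/2}$. The Cauchy–Schwarz inequality for the third term, together with (B.2), gives
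$$\|E_jD\|_1\le C\Phi n^{-3/2},\qquad E_j\|D\|_1^2\le C\Phi^2n^{-2}.$$
Now $\Phi_j$ is the squared Euclidean norm of the vector formed by $B_j$ and the two scaled traces. The increment of this vector is a linear function of $D$ with norm at most $\sqrt3\|D\|_1$. Therefore
$$E_j\Phi_j\le\Phi+C\Phi^{3/2}n^{-3/2}+C\Phi^2n^{-2}\le(1+C/n)\Phi .$$
Iterating gives $E\Phi_{\min\{j,\tau\}}\le C\nu$ for all $j\le2n$. By (B.2) and the orthogonality of martingale increments,
$$E\sum_{j\le\tau'}e_j^2+E\Big(\sum_{j\le\tau'}\varepsilon_j\Big)^2+n^{-2}E\sum_{j\le\tau'}\Phi_{j-1}\le C\nu/n. \tag{B.3}$$
If $\tau<\infty$, then $\Phi_{\tau'}>n$ or $|e_{\tau'}|>1/4$. Markov's inequality yields $P(\tau<\infty)\le C\nu/n$.

*Step 2: a product formula.* Suppose that $\tau=\infty$. Put $S_j=\Omega^{-1}+\sum_{l>j}W_l$, $V_j=[w_1,\dots,w_j]$ and $\Xi_j=\mathrm{diag}(\xi_{(1)},\dots,\xi_{(j)})$. Define
$$\mathcal M_j=\begin{pmatrix}S_j&V_j\\V_j^T&-\Xi_j\end{pmatrix},\qquad K_j=\Xi_j+V_j^TS_j^{-1}V_j .$$
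We show by induction that $\mathcal M_j$ is invertible and that $B_j$ is the upper left block of its inverse. This is true for $\mathcal M_0=S_0$.

Subtracting $W_j$ from the upper left block of $\mathcal M_{j-1}$ multiplies the determinant by $\det(I-B_{j-1}W_j)>0$. By the resolvent identity, it changes the upper left block of the inverse to $B_j'$. We then append the last row and column of $\mathcal M_j$. The Schur complement of the old matrix is $-p_j\ne0$, and the upper left block of the inverse becomes $B_j'-B_j'w_jw_j^TB_j'/p_j=B_j$. This completes the induction.

Since $\det\mathcal M_j=(-1)^j\det S_j\det K_j$, the same computation gives
$$\det S_j\,\det K_j=\det S_0\prod_{l\le j}p_l\det(I-B_{l-1}W_l)>0. \tag{B.4}$$
The leading block of $K_j$ of order $j-1$ dominates $K_{j-1}$, because $S_j\preceq S_{j-1}$. Thus (B.4) shows inductively that every $K_j$ is positive definite.

The matrix $K_{2n}$ is the one in (3.2). Also $\det S_0/\det S_{2n}=\det(I+\Omega)$ and $(I-B_{j-1}W_j)^{-1}=I+B_j'W_j$. Hence
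$$f(h)=\sum_{j=1}^{2n}\big\{\log p_j-\log\det(I+B_j'W_j)-(\xi_{(j)}-1)\big\}.$$

*Step 3: expansion.* The symmetric matrix $W_j^{1/2}B_j'W_j^{1/2}$ has norm at most $1/4$, so
$$|\log\det(I+B_j'W_j)-\mathrm{tr}(B_j'W_j)|\le4\Phi_{j-1}/n^2 .$$
Moreover, $\xi_{(j)}-1+\mathrm{tr}(B_j'W_j)=h_{(j)}+e_j-\varepsilon_j$. The $j$th summand of $f(h)$ is therefore within $4\Phi_{j-1}/n^2$ of $\varphi(h_{(j)}+e_j)+\varepsilon_j$. We have $|\varphi'(u)|\le2|u|$ for $|u|\le1/2$, and $\sum_jh_{(j)}^2\le8$. So, on the event $\tau=\infty$,
$$|f(h)-n\varphi(h_1)-n\varphi(h_2)|\le6\Big(\sum_je_j^2\Big)^{1/2}+2\sum_je_j^2+\Big|\sum_j\varepsilon_j\Big|+\frac4{n^2}\sum_j\Phi_{j-1}.$$
The lemma follows from (B.3) and Markov's inequality. $\square$

*Proof of Theorem 3.1.* We first claim that there are a finite set $\mathcal G\subset[-2,2]^2$ and $c_0\in(0,1)$ with the following property: every concave $g:\mathbb R^2\to[-\infty,\infty)$ with $|g(v)+\|v\|^2/2|\le2c_0$ on $\mathcal G$ satisfies $|\sup g|\le1$.

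Suppose not. Take increasing finite sets that contain the corners of the square and have dense union, and let $c_0\to0$. We obtain concave functions $g_l$, finite on the square, with $|\sup g_l|>1$, that converge to $-\|v\|^2/2$ on a dense subset. Finite concave functions that converge to finite limits on a dense subset of an open convex set converge uniformly on its compact subsets (Rockafellar, 1970, Theorem 10.8). So, for large $l$, $g_l(0)$ exceeds the maximum of $g_l$ on the unit circle. By concavity, the supremum is then attained in the unit disc and tends to zero. This contradiction proves the claim.

Apply the claim to $g(v)=\eta^{-1}f((\eta/n)^{1/2}v)$. For $v\in\mathcal G$ and $n$ at least an absolute constant $n_0\ge64$, Taylor's formula gives
$$\Big|\frac n\eta\sum_{i=1}^2\varphi\big((\eta/n)^{1/2}v_i\big)+\frac{\|v\|^2}2\Big|\le c_0 .$$
Use Lemma B.1, with $c_0\eta$ in place of $\eta$, at each of the points $(\eta/n)^{1/2}v$, $v\in\mathcal G$. Outside an event of probability at most $C\nu/(n\eta^2)$, we get $|\sup f|\le\eta$. $\square$

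*Proof of Lemma A.1.* We may assume $n\ge n_0$ by enlarging $C$. Let $F_0(t)=\log\det(I+t\Sigma)$. Let $\widehat F_0(t)$ be (3.2) with $Y_0$ in place of $Y_1$ and $(t_1,t_2)=(t,0)$. The proof of Theorem 3.1 applies to this estimator. The second block contributes zero to the supremum, and the substitution $\xi_1=tv$ gives
$$\widehat F_0(t)=n\log t+n+\sum_j\log\{\hat\lambda_j+v(t)\}-ntv(t).$$
Thus $\widehat F_0'(t)=n/t-nv(t)$ and $v'(t)=-n/U_2$. It follows that
$$-t^2\widehat F_0''(t)=\hat\nu(t),\qquad\text{while}\qquad -t^2F_0''(t)=\nu(t\Sigma).$$
The derivative of $\log(U_1^2/U_2)$ in $v$ is $2(U_3/U_2-U_2/U_1)$, which is nonnegative by the Cauchy–Schwarz inequality. Since $v(t)$ is decreasing, $\hat\nu$ is nondecreasing.

For a smooth function $g$,
$$2g(3t/2)-g(t)-g(2t)=\int_t^{2t}\{-u^2g''(u)\}\frac{\min\{u-t,2t-u\}}{u^2}\,du .$$
The weight has total mass $\log(9/8)>1/10$. Suppose that $|\widehat F_0-F_0|\le1/40$ at $t$, $3t/2$ and $2t$. Then the weighted averages of $\hat\nu(u)$ and $\nu(u\Sigma)$ over $[t,2t]$ differ by less than one. Hence, for each fixed $t$, with probability at least $1-C\nu(2t\Sigma)/n$,
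$$\hat\nu(t)<\nu(2t\Sigma)+1\qquad\text{and}\qquad\hat\nu(2t)>\nu(t\Sigma)-1. \tag{B.5}$$
By (A-ii), there are $t_-,t_+$ with $\nu(t_-\Sigma)=m$ and $\nu(t_+\Sigma)=m+3$. Using (B.5) at $t_-/2$ and at $t_+$ gives $t_-\le\hat t\le4t_+$ with probability at least $1-Cm/n$. On that event, $m\le\nu(\hat t\Sigma)\le16(m+3)\le64m$. $\square$

### B.2. Size and power

The logarithmic gain comes from the following deterministic lemma.

**Lemma B.2.** *Let $1\ge b_1\ge\dots\ge b_d\ge0$ and $0\le k<d$. Let $\zeta$ be a nonnegative measure on $[0,1]$ of mass at most $k$. Suppose that*
$$\Big|\sum_j\log(1-sb_j)-\int\log(1-sb)\,\zeta(db)\Big|\le2$$
*for at least $R/2$ points $s\in\mathcal S$. Then $\sum_{j>k}b_j^q\le C_0\psi_q(k)$ for $q=1,2$, where $C_0$ is absolute.*

*Proof.* All constants in this proof are absolute. Call the points in the hypothesis good. At least $R/4$ good points lie in $(1/32,1/8]$. At any of them, $s\sum_jb_j\le2+k\log(8/7)$, so $\sum_jb_j\le C(k+1)$. This proves the lemma for bounded $k$, and we now take $k$ large.

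*Step 1: low moments nearly agree.* For $l\ge1$, put $u_l=\sum_jb_j^l-\int b^l\zeta(db)$. Then $|u_l|\le Ck$. The function $H(z)=\sum_{l\ge1}u_lz^l/l$ is analytic in the unit disc. It satisfies $|H|\le Ck$ on $|z|\le3/4$, and $|H|\le2$ at the good points.

Let $p=\lfloor(\log k)/10\rfloor\le R/4$. Taking every $\lfloor R/(4p)\rfloor$th good point gives good points $s_1<\dots<s_p$ with gaps at least $1/(64p)$. Let $H_p$ be the polynomial of degree less than $p$ that interpolates $H$ at these points. For $|z|\le1/8$, Lagrange's formula gives
$$|H_p(z)|\le2\sum_{l=1}^p\frac{(16p)^{p-1}}{(l-1)!\,(p-l)!}=\frac{2(32p)^{p-1}}{(p-1)!}\le2(32e)^p\le2k^{1/2}.$$
For the same $z$, Hermite's remainder formula gives
$$|H(z)-H_p(z)|=\frac1{2\pi}\Big|\oint_{|w|=3/4}\frac{H(w)}{w-z}\prod_{l=1}^p\frac{z-s_l}{w-s_l}\,dw\Big|\le Ck(2/5)^p\le Ck^{0.91}.$$
By Cauchy's estimate,
$$|u_l|\le Cl\,8^lk^{0.91}\qquad(l\ge1). \tag{B.6}$$

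*Step 2: a counting polynomial.* Let $L\ge3$ be the largest odd integer not exceeding $(\log k)/200$. Define
$$Q(b)=\prod_{j=1}^{(L-1)/2}\Big(1-\frac b{\sin^2(\pi j/L)}\Big)^2,\qquad\text{so that}\qquad Q(\sin^2x)=\Big(\frac{\sin Lx}{L\sin x}\Big)^2 .$$
With $\beta=L^2/\pi^2$, we have
$$0\le Q(b)\le(1+\beta b)^{-1}\qquad(0\le b\le1). \tag{B.7}$$
Indeed, for $b\le\sin^2(\pi/L)$ all factors lie in $[0,1]$, and the first is at most $1-\beta b$. For larger $b$ we have $L^2b\ge4$, and so $Q(b)\le1/(L^2b)\le(1+\beta b)^{-1}$.

The coefficients of $Q$ alternate in sign, so their absolute values sum to $Q(-1)$. The trigonometric formula, at $\sin x=\sqrt{-1}$, gives $Q(-1)\le(1+\sqrt2)^{2L}\le6^L$. The polynomial $g=1-Q^2$ has no constant term and has degree less than $2L$. The absolute values of its coefficients sum to at most $36^L$. Since $g\le1$, (B.6) yields
$$\sum_jg(b_j)\le\int g\,d\zeta+CL(64\cdot36)^Lk^{0.91}\le k+Ck^{0.95}.$$

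Let $b_*=b_{k+1}$. By (B.7), $g(b_j)\ge1-(1+\beta b_*)^{-2}$ for $j\le k$, and $g(b_j)\ge\beta b_j/(1+\beta b_*)$ for $j>k$. Hence
$$\sum_{j>k}b_j\le\frac k{\beta(1+\beta b_*)}+Ck^{0.95},\qquad\sum_{j>k}b_j^2\le b_*\sum_{j>k}b_j\le\frac k{\beta^2}+Ck^{0.95}.$$
As $\beta$ is of order $\log^2k$, both claims follow. $\square$

*Proof of Theorem 4.1.* Again we may assume $n\ge n_0$. Condition on $Y_0$, and suppose that the event in Lemma A.1 occurs. Every argument $(t_1,t_2)$ used in $\widehat J_q$ satisfies $t_1\Sigma_1+t_2\Sigma_2\preceq2\hat t\Sigma$, so its effective dimension is at most $256m$. Theorem 3.1 with $\eta=1/4$ shows that, for each $s$, the event $|\widehat J_q(s)-J_q(s)|>1$ has conditional probability at most $Cm/n$.

Apply Markov's inequality to the number of such $s\in\mathcal S$. Outside an event of probability at most $Cm/n$, we have $|\widehat J_q-J_q|\le1$ at $3R/4$ or more points of $\mathcal S$. Suppose that this is so.

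By (4.1), the measure with a unit mass at each nonzero $b_j$ satisfies (4.2). This proves (a).

For (b), suppose that $T_q\le k<d$. Then some $\zeta$ of mass at most $k$ satisfies (4.2). Two subsets of $\mathcal S$ of size at least $3R/4$ share at least $R/2$ points. Lemma B.2 therefore gives
$$\Delta_k(\hat t)=\sum_{j>k}b_j^q\le C_0\psi_q(k).$$
If $\nu(t\Sigma)\le m$, then $t\le\hat t$, and so $\Delta_k(t)\le C_0\psi_q(k)$ by Lemma 2.1. For $k\ge d$ we have $\Delta_k(t)=0$. This proves (b). $\square$

*Proof of Corollary 4.1.* By (A-ii), $\delta_r>0$. Take $t=\{m/(2\delta_r)\}^{1/2}$. Lemma 2.1 gives $\nu(t\Sigma)\le m$ and $\Delta^\star_{k,r}\le(2\lambda_{r+1}^2+4\delta_r/m)\Delta_k(t)$. Now apply Theorem 4.1(b). $\square$

### B.3. The lower bound

*Proof of Theorem 5.1.* We construct two priors, nearly supported by the two hypotheses, under which the laws of the data are close. The construction has parameters $\epsilon\in(0,1]$, an integer $\ell\in[k+1,2(k+1)]$, and two laws $\pi_0,\pi_1$ on $[-1,1]$ whose moments agree up to an order $L\ge0$. They are chosen in Step 3.

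*Step 1: the priors.* Take coordinates in which $\Sigma_0$ is diagonal. Put
$$\Lambda=2\Sigma_0+t^{-1}I,\qquad B=2\Sigma_0\Lambda^{-1},\qquad\theta=\frac{\epsilon}{8(N\nu_0)^{1/2}}.$$
Then $0\preceq B\preceq I$, $\mathrm{tr}(B^2)=\nu_0$ and $\theta\nu_0\le1/8$. Let $g_1,\dots,g_\ell$ be independent and uniform on $\{-1,1\}^d$. Independently, let $\omega_1,\dots,\omega_\ell$ be i.i.d. from $\pi_0$ for the first prior and from $\pi_1$ for the second. With $v_l=\Sigma_0^{1/2}B^{1/2}g_l$, set
$$\Gamma_1=\theta\sum_l(1+\omega_l)v_lv_l^T,\qquad\Gamma_2=\theta\sum_l(1-\omega_l)v_lv_l^T .$$
Let $U=\theta^{1/2}B[g_1,\dots,g_\ell]$. Then
$$\Gamma_1+\Gamma_2=\Lambda^{1/2}UU^T\Lambda^{1/2},\qquad\Sigma_1-\Sigma_2=\Lambda^{1/2}U\,\mathrm{diag}(\omega_l)\,U^T\Lambda^{1/2}.$$

Let $\mathcal E$ be the event $\|U^TU-\theta\nu_0I\|\le\theta\nu_0/2$. For a unit vector $x$, we can write $\|Ux\|^2/\theta=\sum_sB_{ss}^2z_s^2$, where the $z_s$ are independent and uniformly sub-Gaussian with $Ez_s^2=1$. Since $\sum_sB_{ss}^4\le\nu_0$, Bernstein's inequality bounds the probability of a deviation greater than $\nu_0/4$ by $2e^{-c\nu_0}$, with $c$ absolute. A $1/4$-net of the unit sphere then gives
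$$P(\mathcal E^c)\le2\cdot9^\ell e^{-c\nu_0}\le\alpha/8$$
if $C_\alpha$ is large; see Vershynin (2018, Sections 2.8 and 4.4).

On $\mathcal E$ we have $\|U\|\le1$, so the pair belongs to $\mathcal N(\Sigma_0,t,k)$. Moreover, $A(t)$ is similar to $\widetilde U\,\mathrm{diag}(\omega_l)\,\widetilde U^T$, where $\widetilde U=(I+UU^T)^{-1/2}U$ satisfies $\widetilde U^T\widetilde U\succeq(\theta\nu_0/4)I$. Thus, on $\mathcal E$,
$$\Delta_k(t)\ge\frac{\epsilon^2\nu_0}{1024N}\,(\ell-k)\min_l\omega_l^2 . \tag{B.8}$$

*Step 2: total variation.* For $f\in\mathbb R^N$, let $f(\omega)$ be obtained by multiplying the first $n_1$ coordinates by $(1+\omega)^{1/2}$ and the others by $(1-\omega)^{1/2}$. Under either prior, the $d\times N$ data matrix has the law of
$$\Sigma_0^{1/2}\Big(Z+\sum_{l=1}^\ell S_l\Big),\qquad S_l=\theta^{1/2}B^{1/2}g_lf_l(\omega_l)^T,$$
where $Z$ and the $f_l$ have independent standard normal entries.

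Change the law of the $\omega_l$ one at a time. Convolution does not increase total variation. So the distance between the two laws of the data is at most $\ell$ times the distance between the two laws of $Z+S$, where $S$ is a single summand. Conditioning on $\|f\|^2\le2N$ changes each law of $Z+S$ by at most $e^{-N/8}$.

Let $p_0,p_1$ be the densities of the conditioned laws with respect to the law of $Z$. Let $(g',f')$ be an independent copy of $(g,f)$, with $f$ conditioned as above, and put $\bar\pi=\pi_0-\pi_1$. The Gaussian shift formula gives
$$E\{p_0(Z)-p_1(Z)\}^2=\iint E\exp\big\{\theta\,(g^TBg')\,f(\omega)^Tf'(\omega')\big\}\,\bar\pi(d\omega)\bar\pi(d\omega'). \tag{B.9}$$
The exponent is bounded, so we may expand the exponential. Odd powers have mean zero, and $E(g^TBg')^{2j}\le(2j-1)!!\,\nu_0^j$ by comparison with Gaussian moments.

Next, write $f(\omega)^Tf'(\omega')=c_+\rho_1+c_-\rho_2$. Here $c_\pm=\{(1\pm\omega)(1\pm\omega')\}^{1/2}\le2$, and $\rho_i$ is the inner product of the $i$th blocks of $f$ and $f'$. The law of $(\rho_1,\rho_2)$ is invariant under a change of sign of either coordinate. Hence only even powers of $c_+$ and $c_-$ occur in $E(c_+\rho_1+c_-\rho_2)^{2j}$, and they have nonnegative coefficients. This moment is therefore a polynomial of degree at most $j$ in $\omega$. By the spherical symmetry of $f$, it is at most
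$$4^jE(f^Tf')^{2j}\le4^j(2N)^{2j}(2j-1)!!\,N^{-j}=(16N)^j(2j-1)!! .$$
The terms with $j\le L$ vanish in (B.9). Since $\{(2j-1)!!\}^2\le(2j)!$, the right side of (B.9) is at most
$$4\sum_{j>L}(16N\nu_0\theta^2)^j=4\sum_{j>L}(\epsilon^2/4)^j\le\tfrac43\,\epsilon^24^{-L}.$$
Consequently, the total variation distance between the laws of the data is at most
$$\ell\epsilon2^{-L}+2\ell e^{-N/8}\le\ell\epsilon2^{-L}+\alpha/8, \tag{B.10}$$
where we used $N\ge C_\alpha(k+1)$ with $C_\alpha$ large.

*Step 3: choice of the parameters.* Suppose first that $k<12\log(8/\alpha)$. Take $\ell=k+1$, $L=0$ and $\epsilon=\alpha/(8\ell)$. Let $\pi_0$ and $\pi_1$ be the point masses at $0$ and $1$. Then $H_k$ holds under the first prior, and (B.8) gives the required separation under the second.

Otherwise, take $\ell=\lfloor3k/2\rfloor$, $\epsilon=1$ and $L=\lceil\log_2(8\ell/\alpha)\rceil$. Let
$$K(x)=\sum_{|j|<L}(1-|j|/L)\cos jx\ge0$$
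be the Fejér kernel, for which $K(0)=L$. For $i=0,1$, let $X_i$ take the values $x=\pi(l+i/2)/L$, $l=0,\dots,2L-1$, with probabilities $K(x)/(2L)$.

Averaging over $2L$ equally spaced points integrates every trigonometric polynomial of degree less than $2L$ exactly. Hence these are probability laws, and the variables $b^{(i)}=\sin^2(X_i/2)$ have the same moments up to order $L$. Also
$$P(b^{(0)}=0)=1/2,\qquad b^{(1)}\ge\sin^2\{\pi/(4L)\}\ge(2L)^{-2}.$$
For $q=2$, let $\pi_i$ be the law of $b^{(i)}$, so that $\Sigma_1\succeq\Sigma_2$. For $q=1$, let $\pi_i$ be the law of $(b^{(i)})^{1/2}$ times an independent random sign. In both cases the moments of $\pi_0$ and $\pi_1$ agree up to order $L$.

Under the first prior, $\mathrm{rank}(\Sigma_1-\Sigma_2)$ is at most a binomial $(\ell,1/2)$ variable. By Hoeffding's inequality, it exceeds $k$ with probability at most $e^{-k/12}\le\alpha/8$. Under the second prior, $\omega_l^2\ge(2L)^{-2q}$ for all $l$. So (B.8) gives $\Delta_k(t)\ge c_\alpha(\nu_0/N)\psi_q(k)$ on $\mathcal E$.

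In both ranges of $k$, (B.10) is at most $\alpha/4$, and each prior gives mass at most $\alpha/4$ to pairs outside its hypothesis. The two maximal error probabilities of any test therefore have sum at least $1-3\alpha/4$. $\square$

*Proof of Corollary 5.1.* Choose $c_1\le1/2$ so that the bound $Cm/n$ in Theorem 4.1 is at most $\alpha/2$. Choose $c_2\le c_1/4$ so that $C_\alpha c_2\le c_1/2$. Then $m\ge1$, and $N\asymp n$.

(a) For a pair in $\mathcal N(\Sigma_0,t,k)$, Weyl's inequality gives $\nu(t\Sigma)\le m/2+2(k+1)\le m$. Assumption (A-ii) holds because $\Sigma\succeq2\Sigma_0$. This proves the inclusion. Theorem 4.1 gives the upper bound on $\mathcal P_t$, and Theorem 5.1 with $\nu_0=m/2$ gives the lower bound on $\mathcal N(\Sigma_0,t,k)$.

(b) The upper bound follows from Theorem 4.1(a) and Corollary 4.1. For the lower bound, let $p=d-r\ge n$ and $\Sigma_0=\sigma I_p$, where $36\sigma^2p=\delta$. Define $t>0$ by $2\sigma+1/t=4\sigma(p/n)^{1/2}$, so that $\nu_0=n/4$. Every $p$-dimensional pair in $\mathcal N(\Sigma_0,t,k)$ satisfies
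$$\|\Sigma_1+\Sigma_2\|\le6\sigma(p/n)^{1/2}=(\delta/n)^{1/2},\qquad\|\Sigma_1+\Sigma_2\|_F\le6\sigma p^{1/2}=\delta^{1/2},$$
where the second bound uses $2(k+1)\le n$. Since $\Sigma_1+\Sigma_2+I/t\succeq(2\sigma+1/t)I$, the squared Frobenius distance of $\Sigma_1-\Sigma_2$ from the matrices of rank at most $k$ is at least
$$(2\sigma+1/t)^2\Delta_k(t)=\frac{4\delta}{9n}\Delta_k(t).$$
Append $r$ independent Gaussian coordinates with a fixed variance, common to both classes and larger than $(\delta/n)^{1/2}$. They carry no information about the hypotheses. The resulting pair belongs to $\mathcal P$, and the distance just bounded is its $\Delta^\star_{k,r}$. Theorem 5.1 completes the proof. $\square$
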